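# Adaptive Importance Sampling Replaces $n$ by $d$ in the Accelerated Running Time for Lipschitz Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated dual coordinate methods train a hinge loss SVM with regularization $\lambda$, on $n$ datapoints of norm at most one, to accuracy $\varepsilon$ in $\tilde O(n+\sqrt{n/(\lambda\varepsilon)})$ coordinate steps. We give an adaptive importance sampling scheme whose expected running time is that of $\tilde O(n+\sqrt{d/(\lambda\varepsilon)})$ coordinate steps, where $d$ is the number of features. This includes the cost of adapting the distribution, and a step costs only as much as the nonzero entries of one datapoint.

The result extends to linear models with arbitrary convex Lipschitz losses and a separable strongly convex regularizer, given unit-cost access to these scalar functions. It bounds primal suboptimality with constant probability. For the SVM with $\lambda=1/n$, it gives accuracy $d/n$ in nearly linear time, where accelerated methods need $\sqrt{n/d}$ passes under their known guarantees.

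**Keywords.** *adaptive sampling, importance sampling, accelerated coordinate descent, leverage scores, Lipschitz losses, svm*

## 1 Introduction

Stochastic Coordinate Descent (SCD), applied to the dual, is a standard solver for problems of the form

$$
\min_{w\in\mathbb R^d}\Big[P(w):=\psi(w)+\sum_{i=1}^n\varphi_i(a_i^\top w)\Big]. \tag{1.1}
$$

Here $A=[a_1,\dots,a_n]$ is the data matrix, $\psi$ is $\lambda$-strongly convex, and $\varphi_i$ is convex and $L_i$-Lipschitz. For a target accuracy $\varepsilon$, put

$$
L:=\sum_i L_i\|a_i\|,\qquad K:=\frac{L^2}{\lambda\varepsilon}.
$$

With fixed importance sampling, SCD needs $\tilde O(n+K)$ steps [22, 28]. Acceleration reduces this to $\tilde O(n+\sqrt{nK})$ [23, 14, 3].

The thesis of Perekrestenko [16] studies whether adapting the distribution does better on this class. It observes that one can sample from $m\ll n$ datapoints when only $m$ dual variables need to change. Two obstacles prevent a better running time. Nothing forces $m$ to be small, and the analyzed distributions take a full pass over the data to recompute after each step.

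We overcome both obstacles. For separable $\psi$, our method has expected running time

$$
\tilde O\Big(\mathrm{nnz}(A)+\sqrt{\frac{d}{\lambda\varepsilon}}\;\sum_i L_i\|a_i\|\,\mathrm{nnz}(a_i)\Big). \tag{1.2}
$$

If each datapoint has at most $r$ nonzero entries, this is $\tilde O(r(n+\sqrt{dK}))$. So the accuracy-dependent cost is that of an accelerated method on $d$ datapoints. We assume nothing about the margin, the spectrum of $A$, or the number of support vectors.

For hinge losses, the method guesses on which side of its kink each datapoint lies at the optimum. It penalizes disagreement with the guesses using random heavy-tailed weights, and solves the resulting smooth problem by accelerated SCD. A datapoint that disagrees with the solution is then treated in one of two ways. If it is well represented by the sample, its guess is flipped with a calibrated probability. Otherwise its importance is raised. Polylogarithmically many rounds suffice, and the total importance stays $\tilde O(d)$.

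**Contributions.**

- We prove the bound (1.2) for all convex Lipschitz losses, in the cost model of Assumption 3.1 (Theorem 4.7). To our knowledge, it improves on the best published running times of first-order methods for the hinge loss SVM whenever $d\ll n\ll K$, by a factor of up to $\sqrt{n/d}$, ignoring logarithms.
- We prove a core lemma in which a weighted sum of coordinate-wise gaps, evaluated at the unknown optimum, contracts until it is $\tilde O(d)$ in normalized units. No smoothness of the losses is needed.
- We show how to estimate, for all datapoints at once, the dual values they would have received had they been sampled.

Section 2 reviews earlier work and Section 3 collects the tools. Section 4 presents the scheme and its analysis. Section 5 gives applications and compares running times, and Section 6 concludes.

## 2 Related work

Stochastic subgradient descent solves the SVM in $\tilde O(K)$ steps [21]. Shalev-Shwartz and Zhang [22] proved the bound $\tilde O(n+K)$ for dual coordinate ascent, and Zhao and Zhang [28] added fixed importance sampling. Accelerated coordinate, primal-dual and variance-reduced methods reach $\tilde O(n+\sqrt{nK})$ [23, 14, 2, 24]. Non-uniform sampling improves this when the norms of the datapoints are unbalanced [3, 19].

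Woodworth and Srebro [27] showed that the factor $\sqrt n$ is necessary for general finite sums. Their construction needs dimension at least of order $n$, so it does not cover $d\ll n$.

Adaptive distributions based on dual residuals were introduced by Csiba et al. [9], and distributions based on duality gaps by Osokin et al. [15]. Both were extended to the general convex setting in [16, 17]. Stich et al. [26] maintain cheap bounds on the gradient and use them for sampling. The gains in these works depend on quantities along the trajectory. Karimireddy et al. [12] pointed out the lack of a simple problem class on which such schemes are provably faster.

The closest result to ours is that of Agarwal et al. [1]. They use leverage score sampling to replace $n$ by $d$ in the accelerated running time for least squares. Their extension to other losses needs positive lower and upper bounds on the second derivative, which excludes the hinge loss.

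Interior point methods solve dense $\ell_1$ regression and related linear programs in time $\tilde O(nd+d^{2.5})$ [5]. They are preferable at very high accuracy. Dong et al. [10] minimize nonsmooth decomposable sums with few subgradient queries, at a polynomial cost in additional computation.

Several ingredients of our method have earlier sources:

- Guessing the signs of residuals from a subsample is due to Portnoy and Koenker [18].
- Raising the weights of violated constraints is due to Clarkson [7].
- Weights that behave like reciprocals of uniform variables appear in precision sampling [4].
- Leverage scores are estimated by random projections in [25], and from a subsample in [8].
- Shifting a random perturbation to cancel one datapoint is the idea behind objective perturbation in differential privacy [6]. In Lemma 4.1 the shift acts on the weights of other datapoints, and which datapoints are used depends on the solution.

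## 3 Preliminaries

### 3.1 Basic definitions

Norms are Euclidean, $[t]_+=\max(t,0)$, and $f^*$ is the convex conjugate of $f$. A function is $\omega$-smooth if its derivative is $\omega$-Lipschitz. A superscript $\star$ marks a minimizer or a minimum value. The notation $\tilde O$ hides a fixed power of $\log(n+d+K)$.

**Assumption 3.1.** The regularizer $\psi(w)=\sum_j\psi_j(w_j)$ is proper, closed and $\lambda$-strongly convex. Each $\varphi_i:\mathbb R\to\mathbb R$ is convex and $L_i$-Lipschitz. The positive numbers $\lambda$ and $L_i$ are known, and $A$ has no zero row or column. Real arithmetic, random draws, and evaluations of $\varphi_i$ and $(\psi_j^*)'$ have unit cost.

Ridge and elastic net regularizers satisfy this assumption.

### 3.2 Probabilistic tools

**Lemma 3.2 (Sign patterns).** *Let $f_1,\dots,f_m$ be affine functions on $\mathbb R^d$. As $w$ varies, $\{j:f_j(w)\ge0\}$ takes at most $(m+1)^d$ values. The same holds with strict inequalities.*

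This is Sauer's lemma [20] for a class of VC dimension at most $d$.

**Lemma 3.3 (Maximal inequalities).**

*(a) Let $X_j$ be independent Poisson variables with means $\nu_j$. Write $X(U)$ and $\nu(U)$ for their sums over $j\in U$. For a finite family $\mathcal U$ of index sets,*

$$
\mathbb E\max_{U\in\mathcal U}\big(\nu(U)-2X(U)\big)\le2\ln|\mathcal U|.
$$

*(b) If $y$ is standard Gaussian and $\Pi_1,\dots,\Pi_m$ are orthogonal projectors of rank $d$, then $\mathbb E\max_j\|\Pi_jy\|^2\le4\ln m+2d$.*

*Proof.* Use $\mathbb E\max_jY_j\le\ln\sum_j\mathbb Ee^{Y_j}$. For (a), $\mathbb Ee^{-X(U)}=e^{-(1-1/e)\nu(U)}\le e^{-\nu(U)/2}$. For (b), $\mathbb Ee^{\|\Pi_jy\|^2/4}=2^{d/2}$. $\square$

**Lemma 3.4 (Mecke equation, [13]).** *For a Poisson process $\Xi$ with finite intensity measure $\nu$, and measurable $F\ge0$,*

$$
\mathbb E\sum_{e\in\Xi}F(e,\Xi)=\int\mathbb E\,F(e,\Xi\cup\{e\})\,d\nu(e).
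$$

### 3.3 Primal-dual setting

Most of the analysis concerns the following normalized problem.

**Definition 3.5.** A *hinge objective of size $N$*, for an integer $N\ge2$, is a function

$$
H(w)=Q(w)+\sum_{i=1}^n[\ell_i(w)]_+,\qquad Q(w)=\psi(w)+c^\top w+c_0,\qquad \ell_i(w)=a_i^\top w-b_i. \tag{3.1}
$$

We require that $\psi$ is $1$-strongly convex and minimized at $0$, that $\|a_i\|\le1$, and that $n,d,\|c\|,|b_i|\le N$.

Since $[t]_+=t+[-t]_+$, we may replace $(Q,\ell_i)$ by $(Q+\ell_i,-\ell_i)$ without changing $H$. We call this *flipping* $i$, and we call any resulting representation an *orientation*. The symbols $Q,\ell_i,a_i$ always refer to the current orientation. The linear part of $Q$ always has norm at most $2N$.

An orientation corresponds to a vertex of the dual box $[0,1]^n$. Its *coordinate-wise gaps* at a point $u$, and their sum, are

$$
G_i(u):=[\ell_i(u)]_+,\qquad \Gamma(u):=\sum_iG_i(u).
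$$

These are the Fenchel–Young gaps used in [16], except that $u$ is not tied to the dual variable. Flipping $i$ changes $G_i(u)$ by exactly $-\ell_i(u)$.

### 3.4 Accelerated Stochastic Coordinate Descent

We use the following result of Qu and Richtárik [19]. Let $D$ be the sum of a convex function that is $1$-smooth along each coordinate and a separable closed convex function. Their accelerated method, with sampling probabilities $\pi_j$ and parameter $0<\theta\le\min_j\pi_j$, satisfies

$$
\mathbb E D(\alpha^{(k)})-D^\star\le
\frac{4(1-\theta)\big(D(\alpha^{(0)})-D^\star\big)+2\theta^2\sum_j(\alpha_j^{(0)}-\alpha_j^\star)^2/\pi_j^2}{((k-1)\theta+2)^2}. \tag{3.2}
$$

**Lemma 3.6.** *Let $\Psi$ be separable, closed and $1$-strongly convex, with the coordinates of $\nabla\Psi^*$ computable at unit cost. Let $0<\|a_j\|\le1$. Let $h_j$ be convex and $\omega_j$-smooth with minimum zero, and suppose $h_j^*$ is a known quadratic on an interval. Put*

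$$
\hat w=\arg\min_w\Big[\Psi(w)+\sum_jh_j(a_j^\top w)\Big],\qquad
E_0=\sum_jh_j(a_j^\top w_0),\qquad w_0=\arg\min\Psi .
$$

*For any integer $R\ge1$, one can compute $\tilde w$ with $\mathbb E\|\tilde w-\hat w\|^2\le2^{1-R}E_0$ in expected time*

$$
O\Big(R\Big(d+\sum_j(1+\sqrt{\omega_j})\,\mathrm{nnz}(a_j)\Big)\Big).
$$

*Proof.* The dual objective is $D(\alpha)=\Psi^*(-\sum_j\alpha_ja_j)+\sum_jh_j^*(\alpha_j)$, and $D(0)-D^\star\le E_0$. Take

$$
Z=\sum_j(1+\sqrt{\omega_j}),\qquad \pi_j=\frac{1+\sqrt{\omega_j}}Z,\qquad\theta=\frac1Z.
$$

Since $h_j^*$ is $1/\omega_j$-strongly convex, $\theta^2\sum_j(\alpha_j-\alpha_j^\star)^2/\pi_j^2\le2(D(\alpha)-D^\star)$. By (3.2), $\lceil2Z\rceil+1$ steps halve the expected dual error.

Make $R$ such runs in succession and return $\tilde w=\nabla\Psi^*(-\sum_j\alpha_ja_j)$. Smoothness of $\Psi^*$ gives $\frac12\|\tilde w-\hat w\|^2\le D(\alpha)-D^\star$. Because $\Psi^*$ is separable, the implementation in [11, 19] spends $O(\mathrm{nnz}(a_j))$ time on a step in coordinate $j$. $\square$

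## 4 Theoretical analysis

Sections 4.1–4.4 assume that the smooth subproblems are solved exactly. Section 4.5 removes this assumption and bounds the running time.

### 4.1 Sampling scheme

Fix a hinge objective of size $N$. Put

$$
\Lambda:=\lceil33\ln N\rceil,\qquad \xi_k:=(32/33)^k\quad(0\le k\le\Lambda).
$$

Then $23\le\Lambda\le13N$, $\;N^{-2}\le\xi_\Lambda\le N^{-1}$, and $\xi_{k-1}-\xi_k=\xi_k/32$.

Let $h$ be the convex function with $h(0)=0$ whose derivative is $0$ on $(-\infty,32/33]$, is $1$ on $[1,\infty)$, and is affine in between. Let $\chi(g)$ be $1+g/\Lambda$, clipped to $[1/2,3/2]$. For a standard Gaussian $g$ we have $\mathbb E\chi(g)=1$.

The *state* consists of an orientation and a depth $m_i\in\{0,\dots,\Lambda\}$ for each datapoint. We call $p_i:=\xi_{m_i}$ the *importance* of $i$. Initially every $m_i$ equals $\Lambda$.

**Algorithm 1 (one round).**

1. **Sample.** Independently for each $i$ and $1\le k\le m_i$, draw a Poisson number of *copies* of the pair $(i,k)$, with mean $\xi_k/32$. For such a copy $e$, write $i(e)=i$ and $\xi(e)=\xi_k$. Give each copy an independent standard Gaussian mark $g_e$, and draw $z\sim\mathcal N(0,I_d)$.

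2. **Solve.** Let $w$ minimize
$$
M(x):=Q(x)+z^\top x+\sum_ih(\ell_i(x))+\sum_e4\chi(g_e)\,h\Big(\frac{\ell_{i(e)}(x)}{\xi(e)}\Big). \tag{4.1}
$$

3. **Regress.** Draw $\tau$ uniformly from $[1,33/32]$ and let $S=\{e:\ell_{i(e)}(w)\ge\tau\xi(e)\}$. Define the $d\times(d+|S|)$ matrix
$$
B_S:=\Big[\,I_d,\ \Big(\frac{4a_{i(e)}}{\Lambda\xi(e)}\Big)_{e\in S}\,\Big].
$$
Let $y_0=(z,(g_e)_{e\in S})$, and let $y_1,\dots,y_\Lambda$ be fresh standard Gaussian vectors of the same length. For $0\le s\le\Lambda$, compute $v_s=\arg\min_v\frac12\|B_S^\top v-y_s\|^2$.

4. **Test.** Draw $\vartheta$ uniformly from $[\frac1{50\Lambda},\frac1{25\Lambda}]$. Datapoint $i$ *passes* if $|a_i^\top v_s|\le\vartheta p_i$ for all $0\le s\le\Lambda$.

5. **Update.** For each $i$, let $J_i$ be the number of $k\in\{1,\dots,m_i\}$ with $\ell_i(w)\ge\tau\xi_k$.
   - If $J_i\ge1$ and $i$ does not pass, *promote* $i$: decrease $m_i$ by one and set $\hat\beta_i=0$.
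   - Otherwise set $\hat\beta_i=h'(\ell_i(w))+(1-\frac1\Lambda)\frac{J_i}8$, and flip $i$ with probability $\dfrac{\hat\beta_i}{\Lambda(1+m_i)}$.

A copy at level $k$ appears with probability of order $\xi_k$ and has smoothness of order $\xi_k^{-2}$. In Lemma 3.6, each level therefore costs only a constant number of steps per datapoint and per run, in expectation.

The tests with $s\ge1$ estimate the leverage of $a_i/p_i$ relative to $B_S$. The test with $s=0$ is needed because $S$ depends on the marks.

### 4.2 Core lemma

In this subsection the state at the start of the round is fixed. The optimality condition for (4.1) is

$$
-z-\sum_i\beta_ia_i\in\partial Q(w),\qquad
\beta_i:=h'(\ell_i(w))+\sum_{e:\,i(e)=i}\frac{4\chi(g_e)}{\xi(e)}\,h'\Big(\frac{\ell_i(w)}{\xi(e)}\Big). \tag{4.2}
$$

The dual values $\beta_i$ can be very large, so they cannot serve as flip probabilities. The next lemma compares them with the bounded values $\hat\beta_i$.

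**Lemma 4.1.** *For every $i$,*

$$
\mathbb E\hat\beta_i-\frac1{2N^2}\ \le\ \mathbb E\beta_i\ \le\ \mathbb E\hat\beta_i+\frac12+\Lambda\,\mathbb P(i\text{ is promoted}).
$$

*Proof.* Let $w^{[k]}$ minimize (4.1) after we add one more copy of $(i,k)$, with an independent mark $g^\circ$. By Lemma 3.4,

$$
\mathbb E\beta_i=\mathbb Eh'(\ell_i(w))+\frac18\sum_{k=1}^{m_i}\mathbb E\Big[\chi(g^\circ)\,h'\Big(\frac{\ell_i(w^{[k]})}{\xi_k}\Big)\Big]. \tag{4.3}
$$

*Upper bound.* The added term is a nondecreasing function of $\ell_i$, and $w$ is the unique minimizer of $M$. Hence $\ell_i(w^{[k]})\le\ell_i(w)$, and

$$
\mathbb E\beta_i\le\mathbb E\Big[h'(\ell_i(w))+\frac18\sum_{k=1}^{m_i}h'\Big(\frac{\ell_i(w)}{\xi_k}\Big)\Big].
$$

A level that contributes to this sum but is not counted in $J_i$ satisfies $\frac{32}{33}\xi_k<\ell_i(w)<\frac{33}{32}\xi_k$. At most two levels do so. The bracket is therefore at most $h'(\ell_i(w))+(J_i+2)/8$. This is at most $\hat\beta_i+1/2$ if $i$ is not promoted, and at most $\Lambda$ in every case.

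*Lower bound.* Fix $k\le m_i$ and condition on $\tau$, $\vartheta$ and $g^\circ$. We claim that

$$
\mathbb P\big(\ell_i(w^{[k]})\ge\tau\xi_k\big)\ge\Big(1-\frac1\Lambda\Big)\mathbb P\big(\ell_i(w)\ge\tau\xi_k,\ i\text{ passes}\big)-(n+1)e^{-\Lambda}. \tag{4.4}
$$

Condition also on the numbers of copies. The vector $y=(z,(g_e)_e)$ is then standard Gaussian, and $w$, $w^{[k]}$ and $S$ are functions of $y$. Put $F=4\chi(g^\circ)/\xi_k\le6/p_i$. For a set $S$ of copies, define

$$
\Delta_S:=-F\,B_S^\top(B_SB_S^\top)^{-1}a_i,
$$

padded with zeros on the marks outside $S$. Then $B_S\Delta_S=-Fa_i$. For $S=S(y)$ we also have $\langle y_s,\Delta_S\rangle=-Fa_i^\top v_s$.

Let $E$ be the set of all $y$ such that

$$
\ell_i(w(y))\ge\tau\xi_k,\qquad
|\langle y,\Delta_{S(y)}\rangle|\le\frac1{4\Lambda},\qquad
\|\Delta_{S(y)}\|\le\frac1\Lambda,\qquad
\max_e|g_e|\le\frac\Lambda2-1 .
$$

If $i$ passes, then $|\langle y_s,\Delta_S\rangle|\le6\vartheta\le1/(4\Lambda)$ for every $s$. The case $s=0$ is the second condition. If the third condition fails, each fresh test succeeds with probability at most $\mathbb P(|\mathcal N(0,1)|\le1/4)<1/e$, independently given $y$. Finally, each mark violates the fourth condition with probability at most $e^{-\Lambda}$, and the expected number of copies is at most $n$. After averaging over the numbers of copies,

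$$
\mathbb P\big(\ell_i(w)\ge\tau\xi_k,\ i\text{ passes}\big)\le\mathbb P(y\in E)+(n+1)e^{-\Lambda}. \tag{4.5}
$$

For $y\in E$, define $\mathcal T(y)=y+\Delta_{S(y)}$, and consider the optimality condition at the point $w(y)$. Every copy in $S(y)$ has $h'=1$ there. Its mark stays in the range where $\chi$ is affine. So replacing $y$ by $\mathcal T(y)$ changes the gradient of the smooth part of (4.1) at $w(y)$ by $B_S\Delta_S=-Fa_i$.

The added copy also has $h'=1$ at $w(y)$, and contributes $+Fa_i$. The two changes cancel, so

$$
w^{[k]}(\mathcal T(y))=w(y).
$$

This identity has two consequences. First, $\ell_i(w^{[k]})\ge\tau\xi_k$ on $\mathcal T(E)$. Second, $\mathcal T(y)$ determines $w(y)$, hence $S(y)$, hence $y$. So $\mathcal T$ is injective.

On each of the finitely many sets $\{y\in E:S(y)=S\}$, the map $\mathcal T$ is a translation. It multiplies the Gaussian density by

$$
\exp\Big(-\langle y,\Delta_S\rangle-\tfrac12\|\Delta_S\|^2\Big)\ge\exp\Big(-\frac1{4\Lambda}-\frac1{2\Lambda^2}\Big)\ge1-\frac1\Lambda .
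$$

The images of these sets are disjoint, so $\mathbb P(y\in\mathcal T(E))\ge(1-1/\Lambda)\,\mathbb P(y\in E)$. Together with (4.5), this proves (4.4).

In (4.3), the factor $h'$ equals one whenever $\ell_i(w^{[k]})\ge\tau\xi_k$. Insert (4.4) and use $\mathbb E\chi(g^\circ)=1$. A datapoint with $J_i\ge1$ that is not promoted has passed, so

$$
\mathbb E\beta_i\ge\mathbb E\hat\beta_i-\frac\Lambda8(n+1)e^{-\Lambda}\ge\mathbb E\hat\beta_i-\frac1{2N^2}. \qquad\square
$$

We measure progress against a point $u$, which the algorithm does not know, by the potential

$$
\Phi(u):=\sum_i(1+m_i)\,G_i(u),\qquad\text{which satisfies}\qquad 0\le\Phi(u)\le2\Lambda\,\Gamma(u).
$$

Write $\Phi^+(u)$ for its value after the round.

**Lemma 4.2 (Core lemma).** *For every fixed $u\in\operatorname{dom}\psi$ with $\|u\|\le N$,*

$$
\mathbb E\big[H(w)-H(u)\big]+\frac12\Gamma(u)\le\Lambda\big(\Phi(u)-\mathbb E\Phi^+(u)\big)+\sum_ip_i+3d\Lambda . \tag{4.6}
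$$

*Proof.* By (4.2) and strong convexity of $Q$,

$$
\begin{aligned}
Q(u)&\ge Q(w)+\sum_i\beta_i\big(\ell_i(w)-\ell_i(u)\big)+z^\top(w-u)+\tfrac12\|w-u\|^2\\
&\ge Q(w)+\sum_i\beta_i\big(\ell_i(w)-\ell_i(u)\big)-\tfrac12\|z\|^2 .
\end{aligned}
$$

Substituting $Q=H-\Gamma$ gives

$$
H(w)-H(u)+\Gamma(u)\le\underbrace{\Gamma(w)-\sum_i\beta_i\ell_i(w)}_{(\mathrm I)}+\underbrace{\sum_i\beta_i\ell_i(u)}_{(\mathrm{II})}+\tfrac12\|z\|^2 . \tag{4.7}
$$

*Part (I).* Let $U(w)$ be the set of pairs $(i,k)$ with $1\le k\le m_i$ and $\ell_i(w)\ge\xi_k$. For a set $U$ of pairs, let $X(U)$ be the number of their copies and let $\nu(U)=\sum_{(i,k)\in U}\xi_k/32$.

Every term of $\beta_i\ell_i(w)$ is nonnegative. Each copy of a pair in $U(w)$ contributes at least $2$, and $h'(t)\,t\ge[t-1]_+$. Hence

$$
\sum_i\beta_i\ell_i(w)\ge\sum_i[\ell_i(w)-1]_++2X(U(w)).
$$

For each $i$, the intervals $[\xi_k,\xi_{k-1}]$ with $(i,k)\in U(w)$ cover all $t$ with $p_i<t<\min(\ell_i(w),1)$. Their lengths are $\xi_k/32$, so

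$$
\nu(U(w))\ge\sum_i\big(\min(G_i(w),1)-p_i\big).
$$

It follows that $(\mathrm I)\le\sum_ip_i+\nu(U(w))-2X(U(w))$. By Lemma 3.2, there are at most $(n\Lambda+1)^d\le e^{d\Lambda}$ possible sets $U(w)$. Lemma 3.3(a) gives

$$
\mathbb E(\mathrm I)\le\sum_ip_i+2d\Lambda .
$$

*Part (II).* Promoting $i$ changes $\Phi(u)$ by $-G_i(u)$. Flipping $i$ changes it by $-(1+m_i)\ell_i(u)$. Therefore

$$
\Lambda\big(\Phi(u)-\mathbb E\Phi^+(u)\big)=\sum_i\ell_i(u)\,\mathbb E\hat\beta_i+\Lambda\sum_iG_i(u)\,\mathbb P(i\text{ is promoted}).
$$

Apply the upper bound of Lemma 4.1 where $\ell_i(u)>0$, and the lower bound elsewhere. Since $\sum_i|\ell_i(u)|\le2N^2$,

$$
\mathbb E(\mathrm{II})\le\Lambda\big(\Phi(u)-\mathbb E\Phi^+(u)\big)+\tfrac12\Gamma(u)+1 .
$$

Now take expectations in (4.7) and use $2d\Lambda+1+d/2\le3d\Lambda$. $\square$

### 4.3 Hinge objectives

The error term in (4.6) contains the total importance $\sum_ip_i$. It grows slowly, because only $\tilde O(d)$ sampled copies can fail the test in expectation.

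**Lemma 4.3.** *From any state, one round increases $\sum_ip_i$ by $O(d\Lambda^5)$ in expectation.*

*Proof.* Condition on $\tau$ and $\vartheta$. For $m_i\ge1$, let $X_i$ be the number of copies of $(i,m_i)$. It is Poisson with mean $\nu_i=p_i/32$. Promoting $i$ increases $p_i$ by exactly $\nu_i$.

Every promoted datapoint lies in one of the sets $U(w,v_s)$, $0\le s\le\Lambda$, where

$$
U(w,v):=\{i:\ m_i\ge1,\ \ell_i(w)\ge\tau p_i,\ |a_i^\top v|>\vartheta p_i\}.
$$

By Lemma 3.2, there are at most $(n+1)^d(2n+1)^d\le e^{d\Lambda}$ sets of this form. Lemma 3.3(a) gives

$$
\mathbb E\,\nu(U(w,v_s))\le2\,\mathbb EX(U(w,v_s))+2d\Lambda . \tag{4.8}
$$

Let $\Pi_S$ be the orthogonal projector onto the row space of $B_S$. It has rank $d$, and $B_S^\top v_s=\Pi_Sy_s$. Each copy counted by $X(U(w,v_s))$ belongs to $S$, and its entry in $B_S^\top v_s$ exceeds $4\vartheta/\Lambda$ in absolute value. Hence

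$$
X(U(w,v_s))\le\Big(\frac{\Lambda}{4\vartheta}\Big)^2\|\Pi_Sy_s\|^2\le157\Lambda^4\|\Pi_Sy_s\|^2 .
$$

For $s\ge1$ the vector $y_s$ is fresh, so $\mathbb E\|\Pi_Sy_s\|^2=d$.

For $s=0$, condition on the numbers of copies. By Lemma 3.2, $S$ then ranges over a fixed family of at most $e^{d\Lambda}$ sets. Pad the projectors with zeros and apply Lemma 3.3(b). This gives $\mathbb E\|\Pi_Sy_0\|^2\le5d\Lambda$.

Summing (4.8) over $s$ proves the lemma. $\square$

**Theorem 4.4.** *Let $H$ be a hinge objective of size $N$ and let $T=4\Lambda^3$. Run rounds $0,\dots,2T-1$ of Algorithm 1, and pick $t$ uniformly from $\{T,\dots,2T-1\}$. Return the point $w$ computed in round $t$ and the orientation at the start of that round. For every fixed $u\in\operatorname{dom}\psi$ with $\|u\|\le N$,*

$$
\mathbb E\big[H(w)-H^\star\big]+\tfrac12\,\mathbb E\,\Gamma(u)\le2\big(H(u)-H^\star\big)+O(d\Lambda^8).
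$$

*Proof.* Initially $\sum_ip_i\le1$. By Lemma 4.3, $\mathbb E\sum_ip_i=O(d\Lambda^8)$ in every round. Thus Lemma 4.2 gives

$$
\mathbb E\big[H(w_t)-H^\star\big]+\tfrac12\,\mathbb E\Gamma_t(u)\le\Lambda\big(\mathbb E\Phi_t(u)-\mathbb E\Phi_{t+1}(u)\big)+C \tag{4.9}
$$

for a number $C=H(u)-H^\star+O(d\Lambda^8)$ with $C\ge1$.

Drop the first term and use $\Phi_t\le2\Lambda\Gamma_t$. This yields

$$
\mathbb E\Phi_{t+1}(u)\le\Big(1-\frac1{4\Lambda^2}\Big)\mathbb E\Phi_t(u)+\frac C\Lambda .
$$

Since $\Phi_0(u)\le4\Lambda N^2\le e^\Lambda$, we obtain $\mathbb E\Phi_T(u)\le1+4\Lambda C$.

Finally, average (4.9) over $T\le t<2T$. The right side is at most $\Lambda(1+4\Lambda C)/T+C\le2C$. $\square$

### 4.4 General convex objectives

Call problem (1.1) *normalized* if $\psi$ is $1$-strongly convex and minimized at $0$, $\|a_i\|\le1$, and each $\varphi_i$ is $\frac12$-Lipschitz. Then $\|w^\star\|\le n/2$, so every $a_i^\top w^\star$ lies in $I:=[-n,n]$.

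We reduce a normalized problem to a short sequence of hinge objectives. Each loss is approximated to a constant relative accuracy, measured against its current gap.

**Lemma 4.5.** *Let $\varphi$ be convex and $\frac12$-Lipschitz. Let $q$ be affine with slope in $[-\frac12,\frac12]$ and $q\le\varphi$ on $I$. In time $O(\log^2(n+1))$ one can construct*

$$
\tilde\varphi(t)=c_0-\frac t2+\sum_{j\ge1}c_j[t-x_j]_+,\qquad c_j>0,\quad\sum_{j\ge1} c_j=1,\quad x_j\in I,
$$

*with $O(\log(n+1))$ terms, such that $\tilde\varphi\ge\varphi$ on $\mathbb R$ and*

$$
\tilde\varphi\le\varphi+\tfrac1{10}(\varphi-q)+\tfrac1n\quad\text{on }I. \tag{4.10}
$$

*Proof.* The function $F=\varphi-q+1/n$ is convex, $1$-Lipschitz, and at least $1/n$ on $I$. So its maximum on $I$ is at most $1+2n^2$ times its minimum.

Consider the grid of multiples of $1/n$ in $I$. Find a grid minimizer of $F$ by binary search on consecutive differences. Take this point and its grid neighbors as nodes. Beyond these nodes, $F$ is nondecreasing in each outward direction.

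From the outermost node $x$ on either side, find by binary search the farthest grid point $x'$ with $F(x')\le1.1F(x)$. Add $x'$ and the next grid point, if there is one. Repeat until the end of $I$ is reached. Each repetition except the last multiplies $F$ by more than $1.1$, so there are $O(\log(n+1))$ nodes.

Let $\tilde\varphi$ interpolate $\varphi$ linearly between nodes, with slope $-\frac12$ to the left of $I$ and $\frac12$ to the right. It has the stated form and lies above $\varphi$. Between two nodes that are grid neighbors, $\tilde\varphi-\varphi\le1/n$. Between any other consecutive nodes, $F$ varies by a factor of at most $1.1$, so $\tilde\varphi-\varphi\le F/10$. $\square$

**Theorem 4.6.** *For a normalized problem, $O(\log(n+1))$ applications of Theorem 4.4 produce a point $w$ with*

$$
\mathbb E\big[P(w)-P^\star\big]=O\big(d\log^8(n+d)\big).
$$

*Each application has $O(\log(n+1))$ hinges per datapoint.*

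*Proof.* Maintain affine functions $q_i\le\varphi_i$ on $I$, with slopes in $[-\frac12,\frac12]$, and put

$$
V:=\sum_i(\varphi_i-q_i)(a_i^\top w^\star).
$$

Start from the constants $q_i=\varphi_i(0)-n/2$, so that $V\le n^2$.

In one phase, construct $\tilde\varphi_i$ by Lemma 4.5 and let $H(x)=\psi(x)+\sum_i\tilde\varphi_i(a_i^\top x)$. This is a hinge objective of some size $N\ge n$ with $N=O(n\log(n+1)+d)$. We have $H\ge P$ everywhere, and (4.10) gives

$$
H(w^\star)-H^\star\le H(w^\star)-P^\star\le\frac V{10}+1 . \tag{4.11}
$$

Apply Theorem 4.4, with $u=w^\star$ in the analysis. In each $\tilde\varphi_i$, replace a hinge by its affine argument if the returned orientation reverses it, and by zero otherwise. This gives an affine function $\tilde q_i\le\tilde\varphi_i$ with slope in $[-\frac12,\frac12]$, and

$$
\sum_i(\tilde\varphi_i-\tilde q_i)(a_i^\top w^\star)=\Gamma(w^\star).
$$

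Update the lower bounds by

$$
q_i^+:=\frac{\tilde q_i+q_i/10-1/n}{1.1}.
$$

The slope of $q_i^+$ is again in $[-\frac12,\frac12]$, and (4.10) shows that $q_i^+\le\varphi_i$ on $I$. Moreover,

$$
1.1(\varphi_i-q_i^+)\le(\tilde\varphi_i-\tilde q_i)+\tfrac1{10}(\varphi_i-q_i)+\tfrac1n .
$$

Hence $V^+\le\Gamma(w^\star)+V/10+1$. By Theorem 4.4 and (4.11), $\mathbb E\Gamma(w^\star)\le4V/10+O(d\Lambda^8)$. Therefore

$$
\mathbb EV^+\le\frac V2+O(d\Lambda^8).
$$

After $\lceil2\log_2n\rceil$ phases, $\mathbb EV=O(d\Lambda^8)$. The point $w$ returned by one more phase satisfies

$$
P(w)-P^\star\le\big(H(w)-H^\star\big)+\big(H(w^\star)-P^\star\big).
$$

Both terms have expectation $O(d\Lambda^8)$, by Theorem 4.4 and (4.11). $\square$

### 4.5 Running time

**Theorem 4.7 (Main theorem).** *Under Assumption 3.1, for every $\varepsilon>0$, a randomized algorithm returns a point $w$ such that $P(w)-P^\star\le\varepsilon$ with probability at least $2/3$. Its expected running time is*

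$$
\tilde O\Big(\mathrm{nnz}(A)+\sqrt{\frac d{\lambda\varepsilon}}\;\sum_iL_i\|a_i\|\,\mathrm{nnz}(a_i)\Big).
$$

*Proof.* We first show that a normalized problem can be solved to error $O(d\log^8(n+d))$, with probability at least $2/3$, in expected time $\tilde O(\mathrm{nnz}(A))$. We then rescale.

*Cost of a round.* Problem (4.1) and the regressions in step 3 all have the form required by Lemma 3.6. In the regressions, the identity block of $B_S$ supplies the strongly convex term.

The terms $h(\ell_i)$ have smoothness $O(1)$, and a copy $e$ has smoothness $O(\xi(e)^{-2})$ in either kind of problem. For every $i$,

$$
\mathbb E\sum_{e:\,i(e)=i}\frac1{\xi(e)}=\frac{m_i}{32}\le\Lambda .
$$

With $R=O(\Lambda)$ in Lemma 3.6, each solve therefore takes expected time $\tilde O(\mathrm{nnz}(A))$. A round consists of $\Lambda+2$ solves and $O(\Lambda)$ passes over the data. Theorem 4.6 uses $O(\Lambda^4)$ rounds in total.

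*Inexact solves.* By Markov's inequality, with probability at least $0.99$, the numbers of copies and the norms of all Gaussian vectors are $N^{O(1)}$ in every round. On this event, each solve has $E_0\le N^{O(1)}$, because $\xi_\Lambda\ge N^{-2}$. For any fixed $\gamma$, a choice $R=O(\Lambda)$ then makes a solve accurate to distance $\delta=N^{-\gamma}$, except with probability $\delta$.

Run the exact and inexact algorithms with the same random draws, deciding each flip by a uniform variable. Suppose they begin a round in the same state and all solves are $\delta$-accurate. They can end in different states only if one of the following occurs:

- some $\tau\xi_k$ is within $\delta$ of some $\ell_i(w)$;
- some $\vartheta p_i$ is within $\delta$ of some $|a_i^\top v_s|$;
- a uniform variable is within $33\delta$ of the exact flip probability.

Here $w$ and $v_s$ are the exact solutions. The variable $\tau$ is independent of $w$, and $\vartheta$ is independent of the $v_s$. So these events have total probability at most $\delta N^{O(1)}$, with an exponent that does not depend on $\gamma$.

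The phases of Theorem 4.6 pass on only orientations. Hence, for a large constant $\gamma$, with probability at least $0.9$ the two algorithms have the same states throughout and their outputs satisfy $\|\tilde w-w\|\le\delta$.

The formula for $\tilde w$ in Lemma 3.6 exhibits a subgradient of $\psi$ at $\tilde w$. Its norm is $N^{O(1)}$, because the dual variables of (4.1) lie in $[0,6N^2]$. By convexity, $P(\tilde w)\le P(w)+\delta N^{O(1)}\le P(w)+1$. Theorem 4.6 and Markov's inequality now give the claim for normalized problems.

*Rescaling.* For a general problem, let $w_0=\nabla\psi^*(0)$ and choose $\sigma>0$. Substitute $w=w_0+(\sigma/\lambda)x$ and multiply $P$ by $\lambda/\sigma^2$. Split the $i$-th loss into

$$
n_i=\Big\lceil\frac{2L_i\|a_i\|}\sigma\Big\rceil
$$

equal parts. Each part is a $\frac12$-Lipschitz function of $a_i^\top x/\|a_i\|$. The result is a normalized problem with $n'\le n+2L/\sigma$ datapoints.

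In the original units, we obtain error $O\big((\sigma^2/\lambda)\,d\log^8(n'+d)\big)$ in expected time $\tilde O\big(\sum_in_i\,\mathrm{nnz}(a_i)\big)$. The theorem follows by taking

$$
\sigma=\frac{\sqrt{\lambda\varepsilon/d}}{C_0\log^4(n+d+K)}
$$

for a sufficiently large absolute constant $C_0$. $\square$

**Remark 4.8.** If $\psi$ can also be evaluated, keeping the best of $O(\log(1/\eta))$ independent runs raises the success probability to $1-\eta$.

## 5 Applications

Throughout this section $\|a_i\|\le1$, and $r:=\mathrm{nnz}(A)/n$ is the average number of nonzero entries of a datapoint. Running times are expected values, and success probabilities are at least $2/3$.

### 5.1 Hinge loss SVM

With the labels absorbed into the datapoints, the SVM objective is

$$
P(w)=\frac\lambda2\|w\|^2+\frac1n\sum_i[1-a_i^\top w]_+ .
$$

Here $L_i=1/n$, so Theorem 4.7 gives the following.

**Corollary 5.1.** *The hinge loss SVM can be solved to primal accuracy $\varepsilon$ in time*

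$$
\tilde O\Big(\mathrm{nnz}(A)+r\sqrt{\frac d{\lambda\varepsilon}}\Big).
$$

*In particular, accuracy $d/(\lambda n^2)$ is reached in time $\tilde O(\mathrm{nnz}(A))$.*

### 5.2 $\ell_1$-regularized problems

**Corollary 5.2.** *Let each $\varphi_i$ be convex, $1$-Lipschitz and computable at unit cost, and let $\mu\ge0$. Suppose that*

$$
\frac1n\sum_i\varphi_i(a_i^\top w)+\mu\|w\|_1
$$

*has a minimizer whose Euclidean norm is at most a known number $R_0$. Then it can be minimized to accuracy $\varepsilon$ in time $\tilde O\big(\mathrm{nnz}(A)+r\sqrt d\,R_0/\varepsilon\big)$.*

*Proof.* Apply Theorem 4.7 with $\psi(w)=\mu\|w\|_1+\frac{\varepsilon}{2R_0^2}\|w\|^2$ and accuracy $\varepsilon/2$. $\square$

This covers least absolute deviations, quantile regression, the $\ell_1$-regularized SVM and sparse logistic regression.

### 5.3 Comparison of computational complexity

Table 5.1 lists worst-case running times for the hinge loss SVM, without logarithmic factors.

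**Table 5.1.** Time to reach primal accuracy $\varepsilon$.

| Method | Running time | Sampling |
|---|---|---|
| Stochastic subgradient descent [21] | $r/(\lambda\varepsilon)$ | fixed |
| Dual SCD [22] | $\mathrm{nnz}(A)+r/(\lambda\varepsilon)$ | fixed |
| Accelerated dual SCD [23, 14] | $\mathrm{nnz}(A)+r\sqrt{n/(\lambda\varepsilon)}$ | fixed |
| Corollary 5.1 | $\mathrm{nnz}(A)+r\sqrt{d/(\lambda\varepsilon)}$ | adaptive |

The last bound is the smallest whenever $d\ll n\ll1/(\lambda\varepsilon)$. At $1/(\lambda\varepsilon)=n^2/d$, the first two bounds amount to $n/d$ passes over the data and the third to $\sqrt{n/d}$ passes. The last amounts to polylogarithmically many.

## 6 Conclusion

For linear models with convex Lipschitz losses and a separable strongly convex regularizer, adaptive importance sampling replaces the number of datapoints by the number of features in the accuracy-dependent part of the accelerated running time. The bound holds for every data matrix and includes the cost of adaptation.

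The result has three limitations. It controls primal suboptimality and does not return a duality gap certificate. Its logarithmic factors are large, and we have not tested the method numerically. We also prove no matching lower bound on the running time.
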